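\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\DN}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\title{Symmetry reduction over the doubly nonnegative cone:\\ a classification of the reduced cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The symmetry reduction method of Permenter and Parrilo replaces the cone of a conic program by its image under a cone-preserving orthogonal projection. For the nonnegative orthant this image is an orthant, and for unital projections of the semidefinite cone it is a symmetric cone. Brosch and de Klerk carried the method over to the doubly nonnegative cone, and asked whether a projection that preserves this cone must also preserve the semidefinite and the nonnegative cone. We show that it need not, and we determine all cones that can occur as images: up to linear isomorphism, they are exactly the pointed spectrahedral cones defined over the real algebraic numbers. Non-orthogonal projections give the same class.
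\end{abstract}
\begin{keyword}
Doubly nonnegative cone \sep Symmetry reduction \sep Positive projection \sep Spectrahedral cone \MSC{90C22\sep 15B48\sep 05E30}
\end{keyword}
\maketitle

\section{Introduction}
This paper is about the cones that remain after symmetry reduction of a conic program over the doubly nonnegative cone
\[
\DN^n=\Sy^n_+\cap\mathcal N^n .
\]
Here $\Sy^n_+$ and $\mathcal N^n$ consist of the positive semidefinite and the entrywise nonnegative elements of the space $\Sy^n$ of real symmetric $n\times n$ matrices. Well-known programs of this type are Schrijver's bound on the independence number \cite{Schrijver} and the relaxation of the quadratic assignment problem in \cite{Zhao}.

Classical symmetry reduction averages over a group, or projects onto a matrix $*$-algebra; see the survey \cite{Bachoc}. Permenter and Parrilo \cite{PP} observed that one only needs a projection that preserves the cone and the affine constraints. The reduced program is then a conic program over the image of the cone. For each of the two cones that make up $\DN^n$, such images are very special. The range of an orthogonal projection preserving $\mathcal N^n$ has a nonnegative basis with disjoint supports \cite[Proposition 3.5]{BdK}, so the image is an orthant. The range of a unital orthogonal projection preserving $\Sy^n_+$ is a Jordan algebra \cite[Theorem 2.1]{PP}, so the image is a symmetric cone. This link between positive projections and Jordan algebras goes back to Effros and St{\o}rmer \cite{ES}.

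Brosch and de Klerk \cite{BdK} reduced programs over $\DN^n$ by means of Jordan configurations, whose projections preserve both $\Sy^n_+$ and $\mathcal N^n$. They asked how much is lost by this restriction, and left open whether an orthogonal projection that preserves $\DN^n$ has to preserve $\Sy^n_+$, or $\mathcal N^n$ \cite[Section 3]{BdK}. Behind these questions lies the problem of finding the analogue for $\DN^n$ of the two structure theorems above. We solve this problem at the level of the reduced cones.

Call two convex cones \emph{isomorphic} if a linear bijection between their spans maps one onto the other. An \emph{algebraic spectrahedral cone} is a set $\{x\in\R^d\mid\sum_i x_iM_i\succeq0\}$, where the entries of the symmetric matrices $M_i$ are real algebraic numbers.

\begin{thm}\label{thm:main}
For a finite-dimensional convex cone $K$ the following are equivalent.
\begin{enumerate}[(i)]
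\item $K$ is isomorphic to $P(\DN^n)$ for some $n$ and some orthogonal projection $P$ of $\Sy^n$ with $P(\DN^n)\subseteq\DN^n$.
\item $K$ is isomorphic to $P(\DN^n)$ for some $n$ and some linear map $P=P^2$ on $\Sy^n$ with $P(\DN^n)\subseteq\DN^n$.
\item $K$ is isomorphic to a pointed algebraic spectrahedral cone.
\end{enumerate}
For each fixed $n$, only finitely many isomorphism classes occur in (ii).
\end{thm}

Thus the cone over any rational polytope is a reduced cone, and so is every rational linear section of a semidefinite cone. The cone over a pentagon with a transcendental cross-ratio is not. In general no Jordan structure survives, and the only obstruction beyond being spectrahedral is arithmetic.

The cones in (ii) are known as the \emph{retracts} of $\DN^n$; see \cite{ALP,vDdB} for the general notion. One ingredient of our construction is a phenomenon found by Goldberg and Shaked-Monderer \cite{GSM}: the adjacency matrix of a strongly regular graph can be almost opposite to a positive semidefinite matrix.

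\subsection*{Outline and contributions of this paper}
Section \ref{sec:prelim} contains definitions and three known combinatorial constructions. In Section \ref{sec:nec} we prove the finiteness statement and the implication (ii)$\Rightarrow$(iii). The main work is in Section \ref{sec:rat}, where we realize rational spectrahedral cones as reduced cones, with control over the inner product. That control allows us to pass to algebraic coefficients in Section \ref{sec:alg}, which completes the proof.

\section{Preliminaries on reduced cones}\label{sec:prelim}
We use the trace inner product, with norm $\|\cdot\|$, and write $\|\cdot\|_{\op}$ for the operator norm. The symbols $\succeq$ and $\geq$ denote the semidefinite and the entrywise order, $J$ is the all-ones matrix, $\mathbf 1$ the all-ones vector, and $[n]=\{1,\dots,n\}$. The dual cone $(\DN^n)^*$ contains $\Sy^n_++\mathcal N^n$. A \emph{$*$-homomorphism} is a linear map between real matrix algebras that preserves products and transposes.

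\subsection{Positive subspaces}
Consider the problem of minimizing $\langle C,X\rangle$ over $(X_0+\mathcal L)\cap\DN^n$, where $\mathcal L$ is a subspace. Following \cite{PP,BdK}, a subspace $S$ is \emph{admissible} if the orthogonal projection $P_S$ maps each of $\DN^n$, $X_0+\mathcal L$ and $C+\mathcal L^\perp$ into itself. Only the first condition involves the cone.

\begin{defn}
A subspace $S\subseteq\Sy^n$ is \emph{positive} if $P_S(\DN^n)\subseteq\DN^n$. In that case we call $P_S(\DN^n)=\DN^n\cap S$ a \emph{reduced cone}.
\end{defn}

A positive subspace is admissible for every program with $C\in S$ and $\mathcal L^\perp\subseteq S$. Note also that reductions can be composed: if $S$ is positive and $S'\subseteq S$ satisfies $P_{S'}(\DN^n\cap S)\subseteq\DN^n$, then $S'$ is positive, because $P_{S'}=P_{S'}P_S$.

We use some standard facts from \cite[Chapters 2 and 5]{BCR}. A set defined by a first-order formula over the reals with algebraic coefficients is semialgebraic, and its points with algebraic coordinates are dense in it. It has finitely many connected components, and any two points of a component are joined by a continuous semialgebraic path in that component.

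\begin{lem}\label{lem:normal}
A pointed algebraic spectrahedral cone $K\neq\{0\}$ is isomorphic to a cone
\begin{equation}\label{eq:normal}
\Big\{(x_0,\dots,x_d)\ \Big|\ x_0I+\sum_{i=1}^dx_iM_i\succeq0\Big\}
\end{equation}
with algebraic matrices $M_i$, on which $|x_i|\le x_0$ for all $i$.
\end{lem}
\begin{proof}
Choose an algebraic basis of the span of $K$ whose first vector lies in the relative interior of $K$. The kernel of the pencil at this vector is annihilated by the pencil on all of $K$. After removing it and applying an algebraic congruence, the first matrix is $I$. The matrices are linearly independent since $K$ is pointed, and we can make the others traceless by subtracting multiples of $I$. Then the slice $x_0=1$ is a bounded base of the cone, and it remains to multiply the $M_i$ by a large integer.
\end{proof}

\subsection{Three combinatorial constructions}
\begin{prop}[Uniform cyclotomy, \cite{BMW}]\label{prop:cyc}
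For every prime power $q$ there are symmetric $0/1$ matrices $A_0,\dots,A_q$ of order $q^4$ with sum $J-I$, and mutually orthogonal projection matrices $F_0,\dots,F_q$ of equal rank with sum $I-q^{-4}J$, such that
\begin{equation}\label{eq:cyc}
q^{-2}A_i+F_i=\frac{q-1}{q^2}\,\big(I+q^{-2}J\big)\qquad\text{for all }i .
\end{equation}
\end{prop}
The $A_i$ belong to the Cayley graphs on $\mathrm{GF}(q^4)$ given by the cosets of the multiplicative subgroup of index $q+1$. Each has valency $(q-1)(q^2+1)$. It has eigenvalue $q-1-q^2$ on the characters in one coset, which span the range of $F_i$, and eigenvalue $q-1$ on the other nontrivial characters. This is \eqref{eq:cyc}.

\begin{prop}[Real mutually unbiased bases, \cite{CCKS}]\label{prop:mub}
If $m\ge4$ is a power of $4$, there are $m/2+1$ real orthogonal $m\times m$ matrices $U_x$ such that all entries of $U_x^TU_y$ equal $\pm m^{-1/2}$ whenever $x\neq y$.
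\end{prop}

The \emph{symplectic graph} has as vertices the one-dimensional subspaces of a nondegenerate symplectic space $\mathrm{GF}(q)^{2e}$, $e\geq2$, with distinct vertices adjacent if they are orthogonal.

\begin{prop}[See {\cite[Chapter 2]{BvM}}]\label{prop:symp}
The automorphism group of the symplectic graph is transitive on the vertices, on the ordered adjacent pairs, and on the ordered pairs of distinct non-adjacent vertices. Each vertex has $\bar\delta=q^{2e-1}$ non-neighbours and $\delta=(\bar\delta-q)/(q-1)$ neighbours. The least eigenvalue is $-p$, where $p=q^{e-1}+1$.
\end{prop}
Every graph on $[e]$ is an induced subgraph of the symplectic graph. Indeed, given a symplectic basis $a_i,b_i$, send $i$ to $a_i+\sum_j b_j$, where $j$ runs over the non-neighbours of $i$ with $j<i$.

\section{Reduced cones are algebraic}\label{sec:nec}
Let $\mathcal R_n$ be the set of linear maps $P$ on $\Sy^n$ with $P^2=P$ and $P(\DN^n)\subseteq\DN^n$. It is defined by a first-order formula with rational coefficients. We show that $P(\DN^n)$ cannot be deformed. The argument is a discrete form of the usual transport along a path of projections \cite[Section II.4]{Kato}, arranged so that it respects the cone.

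\begin{prop}\label{prop:rigid}
If $P$ and $P'$ lie in the same connected component of $\mathcal R_n$, then $P(\DN^n)$ and $P'(\DN^n)$ are isomorphic.
\end{prop}
\begin{proof}
Join $P$ to $P'$ by a semialgebraic path in $\mathcal R_n$. Its coordinates are piecewise monotone, so it has a finite length $l$ in the operator norm. Let $\gamma$ bound the norms of its points. Given $N$, choose points $P=P_0,\dots,P_N=P'$ on the path with $\|P_i-P_{i-1}\|_{\op}\le l/N$, and let $S_i$ be the range of $P_i$.

Let $u_i\colon S_{i-1}\to S_i$ and $v_i\colon S_i\to S_{i-1}$ be the restrictions of $P_i$ and $P_{i-1}$. Since $u_i(X)=X+(P_i-P_{i-1})(X)$, the norm of $u_i$ is at most $1+l/N$, and the same holds for $v_i$. The identity
\[
P_{i-1}P_iP_{i-1}=P_{i-1}-P_{i-1}(P_i-P_{i-1})^2P_{i-1}
\]
shows that $v_iu_i$ is within $\gamma l^2/N^2$ of the identity, and likewise for $u_iv_i$. Hence $u=u_N\cdots u_1$ and $v=v_1\cdots v_N$ have norm at most $e^l$. By telescoping, $vu$ and $uv$ are within $e^{2l}\gamma l^2/N$ of the identity. Along a subsequence of $N\to\infty$, the maps $u$ and $v$ therefore converge to mutually inverse maps between the ranges of $P$ and $P'$. Both limits send doubly nonnegative matrices to doubly nonnegative matrices.
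\end{proof}

\begin{cor}\label{cor:nec}
The cones $P(\DN^n)$, $P\in\mathcal R_n$, fall into finitely many isomorphism classes, and each class contains a pointed algebraic spectrahedral cone.
\end{cor}
\begin{proof}
Each of the finitely many components of $\mathcal R_n$ contains an algebraic point $P$. The range $S$ of this $P$ has an algebraic basis, in which $P(\DN^n)=\DN^n\cap S$ is given by a linear matrix inequality with algebraic coefficients.
\end{proof}

\section{Realizing rational spectrahedral cones}\label{sec:rat}
In this section we prove the following.

\begin{thm}\label{thm:rat}
Let $L\subseteq\Sy^k$ be spanned by rational traceless matrices. There are arbitrarily large $\Theta$ for which the cone
\[
\{(t,X)\in\R\times L\mid tI+X\succeq0\},\quad\text{with squared norm }\ \Theta t^2+\|X\|^2,
\]
is linearly isometric to a reduced cone.
\end{thm}

Let $L'$ be the orthogonal complement of $\R I+L$ in $\Sy^k$, and put
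\[
\mathcal B=\{X\in L\mid I+X\succeq0\},\qquad\mathcal B'=\{B\in L'\mid\|B\|\le k\}.
\]
Every positive semidefinite matrix of trace $k$ has the form $I+X+B$ with $X\in L$ and $B\in\mathcal B'$.

The positive subspace will be $\R D_0+\Phi(L)$, where $\Phi$ is a multiple of a $*$-homomorphism. We need a primal statement, namely that $D_0+\Phi(\mathcal B)$ is doubly nonnegative. We also need a dual certificate for each inequality $\langle I+X+B,\cdot\rangle\ge0$. The difficulty is that the certificate has to lie in the subspace, so the term $B$ must be produced by nonnegative multipliers on entries that vanish throughout the cone. We first construct such entries, then the primal matrices and the multipliers, and finally combine them using \eqref{eq:cyc}.

\subsection{Turning linear equations into zero entries}
We identify a matching with its adjacency matrix.

\begin{lem}\label{lem:local}
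There are a graph $\mathcal H$ on a finite set $\Lambda$, whose edge set is the disjoint union of a perfect matching $\mathcal M$ and a set $\Gamma$, a number $c>0$, a $*$-homomorphism $\psi\colon\R^{k\times k}\to\R^{\Lambda\times\Lambda}$ and a linear map $T\colon L'\to\Sy^\Lambda$ with the following properties.
\begin{enumerate}[(a)]
\item For $X\in L$, the entries of $\psi(I+X)$ equal $c$ on the diagonal and on $\mathcal M$, and $0$ on $\Gamma$.
\item $T(B)$ is supported on $\Gamma$. Moreover $T(B)\psi(I)=\psi(B)$ and $\mathcal M\psi(I)=\psi(I)$.
\item For $B\in\mathcal B'$ we have $\|T(B)-\psi(B)\|_{\op}\le\frac18$, and each row of $T(B)$ has Euclidean norm at most $\frac18$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Sigma$ be the group of signed $k\times k$ permutation matrices and $\sigma=|\Sigma|/k$. Then $\sum_{w\in\Sigma}w=0$ and $\sum_{w\in\Sigma}\langle X,w\rangle w=\sigma X$ for all $X\in\R^{k\times k}$. Take a large integer $r$, and put $\Lambda_1=\Sigma\times[r^2+1]$. Let $P_w$ be the permutation matrix with a one in position $((g,i),(h,j))$ if $gh^T=w$ and $i=j$, and define
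\[
\psi_1(X)=\sigma^{-1}\sum_{w\in\Sigma}\langle X,w\rangle P_w .
\]
From $P_w\psi_1(X)=\psi_1(wX)$ we see that $\psi_1$ is a $*$-homomorphism, and $\psi_1(X)\mathbf 1=0$. Let $\pi=J/|\Lambda_1|$. Then
\[
\psi(X)=\sum_{l=1}^r\pi^{\otimes(l-1)}\otimes\psi_1(X)\otimes\pi^{\otimes(r-l)}
\]
is a $*$-homomorphism into the matrices indexed by $\Lambda_1^r$. Its entry in row $(g_l,i_l)_l$ and column $(h_l,j_l)_l$ is
\begin{equation}\label{eq:psientry}
\sigma^{-1}|\Lambda_1|^{1-r}\Big\langle X,\sum_{l\,:\,i_l=j_l}g_lh_l^T\Big\rangle .
\end{equation}
The diagonal entries are thus $c\tr(X)/k$, where $c=rk\sigma^{-1}|\Lambda_1|^{1-r}$ tends to $0$ as $r\to\infty$. Let $\Gamma$ be the set of positions at which all of $\psi(\R I+L)$ vanishes. It contains no diagonal position.

Fix a basis of $L'$ consisting of integer matrices. We define $T$ on a basis element $B$ and extend linearly. Choose an integer $n_B>\max_w|\langle B,w\rangle|$, and a list $w_1,\dots,w_\ell$ that contains each $w\in\Sigma$ exactly $n_B+\langle B,w\rangle$ times. The list does not depend on $r$, and
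\begin{equation}\label{eq:list}
\sum_jw_j=\sigma B,\qquad\sum_j(P_{w_j}-P_{-w_j})=2\sigma\psi_1(B).
\end{equation}
Let $P_*=|\Sigma|^{-1}J\otimes r^{-2}(J-I)$, a matrix indexed by $\Lambda_1$. It fixes $\mathbf 1$ and has norm $r^{-2}$ on $\mathbf 1^\perp$. For an injection $\iota\colon[\ell]\to[r]$, form the $r$-fold Kronecker product with the factor $P_{\pm w_j}$ in place $\iota(j)$ and $P_*$ in all other places. Let $T^\pm$ be the sum of these products over all $\iota$, and put
\[
T(B)=\frac{T^+-T^-}{2\sigma n_1},\qquad n_1=\frac{(r-1)!}{(r-\ell)!}.
\]
This matrix is symmetric, as the list is invariant under transposition up to order. At a nonzero entry of $T^\pm$ the sum in \eqref{eq:psientry} is $\pm\sigma B$, so $T(B)$ is supported on $\Gamma$.

For $O\subseteq[r]$ let $H_O$ be the tensor product with factors $\mathbf 1^\perp$ in the places of $O$ and $\R\mathbf 1$ elsewhere. All our Kronecker products preserve these mutually orthogonal spaces. On $H_\emptyset$ both $T(B)$ and $\psi(B)$ vanish. On $H_{\{l\}}$ the injections that miss $l$ cancel in $T^+-T^-$, and for each $j$ there are $n_1$ injections with $\iota(j)=l$. So $T(B)=\psi(B)$ there, by \eqref{eq:list}.

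If $|O|\geq2$, then all matrices $\psi(X)$ vanish on $H_O$. This already gives $T(B)\psi(I)=\psi(B)$. At most $\ell^2n_1/(r-1)$ of the $rn_1$ injections cover $O$, and each of the others gives a product of norm at most $r^{-2}$ on $H_O$. Hence
\[
\|T(B)-\psi(B)\|_{\op}\le\frac1\sigma\Big(\frac{\ell^2}{r-1}+\frac1r\Big).
\]
Thus $T-\psi$ tends to $0$ in operator norm as $r\to\infty$, uniformly on $\mathcal B'$. For $B\in\mathcal B'$ the squared row norms of $\psi(B)$ are the diagonal entries of $\psi(B^2)$, which are at most $ck$. So (c) holds for large $r$.

Finally let $\Lambda=\Lambda_1^r\times[2]$. Replace $\psi$ and $T$ by their Kronecker products with $\frac12J_2$, halve $c$, replace $\Gamma$ by the set of pairs lying over it, and put $\mathcal M=I\otimes(J_2-I_2)$.
\end{proof}

\subsection{The primal matrices}
Take a symplectic graph with $e\ge\max(3,|\Lambda|)$ over a field with more than $4|\Lambda|$ elements. Its parameters satisfy $\bar\delta\ge4|\Lambda|\delta$ and $3\le p\le\delta$, and $\delta^2$ is at least three times the number of vertices. Let $\mathcal G$ be a disjoint union of copies of this graph, with vertex set $V$ and $v=|V|$, where the number of copies is chosen so that
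\begin{equation}\label{eq:rho}
3\le(\delta+p)^2/v\le6 .
\end{equation}
Let $E$ be the projection onto the $(-p)$-eigenspace of the adjacency matrix $A_{\mathcal G}$, scaled to have unit diagonal. From $A_{\mathcal G}E=-pE$ and $E\mathbf 1=0$ we find that $E_{xy}=-p/\delta$ on edges. On non-edges $E_{xy}$ is $0$ or $(p-1)/\bar\delta$, hence at most $\frac12$.

Regard $\mathcal H$ as an induced subgraph of one component of $\mathcal G$. Each $\xi\in\mathrm{Aut}(\mathcal G)$ gives a \emph{copy} $\xi(\mathcal H)$, and we count copies with multiplicity. Let $\Xi_x$ be the set of $\xi$ whose copy contains $x\in V$. Its size $s$ does not depend on $x$. Put
\[
b=\frac{s}{\delta+p}.
\]
By transitivity, every edge of $\mathcal G$ is a matching edge of exactly $s/\delta$ copies, and every non-adjacent pair lies in at most $s|\Lambda|/\bar\delta\le b/2$ copies.

For a matrix $C$ indexed by $\Lambda$, let $C^\xi$ be the matrix indexed by $V$ obtained by moving $C$ to $\xi(\Lambda)$ and padding with zeros. Let $\Xi$ be a finite set containing $\mathrm{Aut}(\mathcal G)$, and put $C^\xi=0$ for the additional elements $\xi$. Let $f=2^{|\Xi|}$, and let $m\ge2v$ be a power of $4$. Both $f$ and $m$ will be taken large in Lemma \ref{lem:param}. Our matrices are indexed by
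\[
\Omega=V\times[m]\times\{\pm1\}^\Xi .
\]
A \emph{fibre} is a set of $f$ points of $\Omega$ that agree in the first two coordinates. For $\beta\subseteq\Xi$, the matrices $\pi_\beta$ with entries
\[
\pi_\beta(z,z')=f^{-1}\prod_{\xi\in\beta}z_\xi z'_\xi
\]
are mutually orthogonal projections with sum $I$. Choose matrices $U_x$, $x\in V$, as in Proposition \ref{prop:mub}. For $C$ indexed by $V$, let $\widetilde C$ be the block matrix $(C_{xy}U_x^TU_y)_{x,y}$. It is conjugate to $C\otimes I_m$ by a fixed block-diagonal orthogonal matrix. Define
\[
\phi(X)=c^{-1}\sum_{\xi\in\Xi}\widetilde{\psi(X)^\xi}\otimes\pi_{\{\xi\}} .
\]
Then $c\phi$ is a $*$-homomorphism.

For $\beta\neq\emptyset$ let $C^\beta$ be the entrywise product of the $C^\xi$, $\xi\in\beta$, and put $I^\emptyset=I_V$. Thus $I^\beta$ is the diagonal $0/1$ matrix that marks the $x$ with $\beta\subseteq\Xi_x$. With a parameter $a$, we set
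\begin{align*}
\Delta&=\sum_{\beta\subseteq\Xi}I^\beta\otimes I_m\otimes\pi_\beta,\\
Y&=\phi(I)+\frac{b}{\sqrt m}\,E\otimes J_m\otimes\pi_\emptyset+a(I-\Delta),\\
Z&=aI+(s-2^sa)\,I_V\otimes I_m\otimes\pi_\emptyset+\frac b{\sqrt m}\,J_V\otimes J_m\otimes\pi_\emptyset .
\end{align*}
Consider a position $((x,j,z),(y,j',z'))$. If $x\neq y$, let $\varsigma$ be the sign of $(U_x^TU_y)_{jj'}$. We call the position \emph{tight} in the following three cases:
\begin{itemize}
\item[(T1)] $x=y$, $j=j'$, and $z_\xi=z'_\xi$ for all $\xi\in\Xi_x$;
\item[(T2)] $x=y$ and $j\neq j'$;
\item[(T3)] $xy$ is an edge, and $\varsigma z_\xi z'_\xi=1$ for all $\xi$ with $\mathcal M^\xi_{xy}=1$.
\end{itemize}
The matrix $\Delta$ is a projection, with entries $2^s/f$ at the positions (T1) and $0$ elsewhere.

\begin{lem}\label{lem:primal}
Let $0<a<2^{-s}$ and $X\in\mathcal B$. Then $Y+\phi(X)\succeq0$, and $Y+\phi(X)\le Z$ with equality at all tight positions. The matrix $Z$ is positive definite and entrywise positive.
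\end{lem}
\begin{proof}
The first and the last claim follow directly from the definitions. By Lemma \ref{lem:local}(a), the matrix $C=c^{-1}\psi(I+X)$ is positive semidefinite with unit diagonal, so its entries lie in $[-1,1]$. It equals $1$ on $\mathcal M$ and $0$ on $\Gamma$. We list the entries of $f\cdot(Z-Y-\phi(X))$.

If $x=y$ and $j=j'$, the entry is $0$ in case (T1). Otherwise it is
\[
s-2^sa-\sum_{\xi\in\Xi_x}z_\xi z'_\xi\ge2-2^sa>0 .
\]
In case (T2) it is $0$, since $E_{xx}=1$ and $U_x^TU_x=I$. If $x\neq y$ it is
\[
m^{-1/2}\Big(b(1-E_{xy})-\sum_\xi C^\xi_{xy}\,\varsigma z_\xi z'_\xi\Big).
\]
For an edge $xy$ we have $b(1-E_{xy})=s/\delta$. Since the copies are induced, $C^\xi_{xy}=\mathcal M^\xi_{xy}$, and this is $1$ for exactly $s/\delta$ elements $\xi$. So the entry is nonnegative, and it is zero in case (T3). For a non-edge the first term is at least $b/2$, and the sum is at most $b/2$.
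\end{proof}

\subsection{The multipliers}
Let $\mathcal W$ be the compact set of matrices $W=\mathcal M+\theta T(B)$ with $0\le\theta\le8$ and $B\in\mathcal B'$. By Lemma \ref{lem:local}, such a $W$ commutes with $\psi(I)$. It acts as $I+\theta\psi(B)$ on the range of $\psi(I)$, and has norm at most $2$ on the kernel. Its entries lie in $[-1,1]$ and its rows have squared norm at most $2$. If $|\beta|\geq2$, the Cauchy--Schwarz inequality bounds the absolute row sums of $W^\beta$ by $2$, so that
\begin{equation}\label{eq:Wbeta}
\|W^\beta\|_{\op}\le2\qquad(|\beta|\ge2).
\end{equation}
Put $W^\emptyset=A_{\mathcal G}$. With parameters $\alpha_0,\alpha,\nu,\mu$, define
\[
N_W=\alpha_0I+\alpha\Delta+\nu\sum_{|\beta|\text{ odd}}\widetilde{W^\beta}\otimes\pi_\beta
+\frac1{\sqrt m}\sum_{|\beta|\text{ even}}\big(\nu W^\beta\otimes J_m+\mu I^\beta\otimes(J_m-I_m)\big)\otimes\pi_\beta .
\]

\begin{lem}\label{lem:mult}
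If $\alpha,\nu,\mu\ge0$ and $\alpha_0\ge-2^s\alpha/f$, then $N_W$ is nonnegative and supported on the tight positions, for every $W\in\mathcal W$.
\end{lem}
\begin{proof}
This is clear for $\alpha_0I+\alpha\Delta$. The coefficient of $\nu$ vanishes unless $xy$ is an edge, where it has the entry
\[
\frac1{f\sqrt m}\prod_{\xi\in\Xi}\big(1+W^\xi_{xy}\,\varsigma z_\xi z'_\xi\big).
\]
This is nonnegative. As $W=1$ on $\mathcal M$, it is zero outside (T3). The coefficient of $\mu$ is supported on (T2), where it has the entry
\[
\frac1{2f\sqrt m}\Big(\prod_{\xi\in\Xi_x}(1+z_\xi z'_\xi)+\prod_{\xi\in\Xi_x}(1-z_\xi z'_\xi)\Big)\ge0.\qedhere
\]
\end{proof}

Let $G$ be the group of all permutation matrices on $\Omega$ that map fibres to fibres, and write $\overline C=|G|^{-1}\sum_{g\in G}gCg^T$. The group has three orbits on positions. So $\overline C$ is determined by the trace of $C$, the sum of its entries inside fibres, and the sum of its entries between fibres. A term with a factor $\pi_\beta$, $\beta\neq\emptyset$, contributes nothing to these two sums. It follows that $\overline{\phi(X)}=0$ for $X\in L$, and that $\overline{N_W}$ does not depend on $W$. Also, $\overline Z=Z$.

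Let $H_1,H_2,H_3$ be the ranges of $\phi(I)$, of $E\otimes J_m\otimes\pi_\emptyset$ and of $I-\Delta$. They are mutually orthogonal. Let $H_4$ be the orthogonal complement of their sum. The matrix $Y$ acts as a scalar on each of $H_1,H_2,H_3$. So does every $G$-invariant matrix, being a combination of $I$, $I_V\otimes I_m\otimes\pi_\emptyset$ and $J$. The matrix $N_W$ preserves all four spaces, and acts as
\begin{equation}\label{eq:action}
\begin{aligned}
&(\alpha_0+\alpha+\nu)I+\nu\theta c\,\phi(B)&&\text{on }H_1,\\
&\big(\alpha_0+\alpha+m^{-1/2}(\mu(m-1)-\nu pm)\big)I&&\text{on }H_2,\\
&\alpha_0I&&\text{on }H_3 .
\end{aligned}
\end{equation}
For $0\le\varepsilon<1$ define
\begin{equation}\label{eq:RQ}
R=\frac{Z-\varepsilon\overline Y}{2-\varepsilon},\qquad Q_W=N_W+2\varepsilon(Y-R).
\end{equation}

\begin{lem}\label{lem:param}
One can fix $f$ and $m$ such that for every sufficiently small $\varepsilon>0$ there are parameters $a,\alpha_0,\alpha,\nu,\mu$ and a number $\lambda>0$ with the following properties.
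\begin{enumerate}[(a)]
\item The hypotheses of Lemmas \ref{lem:primal} and \ref{lem:mult} hold, $R\succeq0$, and $Z-R\geq0$.
\item $\overline{N_W}=2R$ for all $W\in\mathcal W$.
\item For each $B\in\mathcal B'$ there is a $W(B)\in\mathcal W$ such that $Q_{W(B)}-\lambda c\,\phi(I+B)$ is positive semidefinite and vanishes on $H_1+H_2+H_3$.
\end{enumerate}
Moreover, $\lambda$ has a positive limit as $\varepsilon\to0$.
\end{lem}
\begin{proof}
We impose the conditions
\begin{equation}\label{eq:system}
\overline{N_W}=2R,\qquad Q_W=0\text{ on }H_2,\qquad Q_W=0\text{ on }H_3 .
\end{equation}
These are five linear equations in the five parameters. They do not involve $W$, and their coefficients depend continuously on $\varepsilon$.

Consider first $\varepsilon=0$, where $2R=Z$ and $Q_W=N_W$. The last condition says $\alpha_0=0$. Comparing diagonal entries, row sums inside a fibre and row sums outside it, and using \eqref{eq:action} on $H_2$, the other four equations become
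\begin{align*}
2^s\alpha&=fa+s-2^sa+b/\sqrt m,&\nu\delta m+\mu(m-1)&=b(vm-1),\\
\alpha&=a+s-2^sa+b/\sqrt m,&\nu pm-\mu(m-1)&=\alpha\sqrt m .
\end{align*}
They have the unique solution
\begin{align*}
\alpha&=\frac{s+b/\sqrt m}{1+(2^s-1)^2/(f-1)},&a&=\frac{(2^s-1)\alpha}{f-1},\\
\nu&=\frac{b(vm-1)+\alpha\sqrt m}{(\delta+p)m},&\mu&=\frac{\nu pm-\alpha\sqrt m}{m-1}.
\end{align*}
As $f,m\to\infty$ we have $\alpha\to s$, $a\to0$, $\nu\to sv/(\delta+p)^2$ and $\mu/\nu\to p$. In view of \eqref{eq:rho}, we can fix $f$ and $m$ so that
\begin{equation}\label{eq:strict}
0<a<2^{-s},\qquad0<2\nu<\alpha<7\nu,\qquad0<\mu<\alpha\sqrt m .
\end{equation}

We claim that for these values every $N_W$ is positive definite on $H_4$. This space lies in the range of $\Delta$, so for each $\beta$ we examine the block of $N_W$ on $\mathrm{range}(I^\beta)\otimes\R^m$.
\begin{itemize}
\item For $|\beta|=1$, its eigenvalues on the complement of $H_1$ are at least $\alpha-2\nu>0$.
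\item For odd $|\beta|\ge3$, all its eigenvalues are at least $\alpha-2\nu$, by \eqref{eq:Wbeta}.
\item For even $|\beta|$, it acts on $\mathrm{range}(I^\beta)\otimes\mathbf 1^\perp$ as the scalar $\alpha-\mu/\sqrt m>0$, and on $\mathrm{range}(I^\beta)\otimes\mathbf 1$ as $\nu\sqrt m\,(pI+W^\beta)$. The latter is positive definite for $\beta\neq\emptyset$, by \eqref{eq:Wbeta} and $p\ge3$. For $\beta=\emptyset$ it is positive semidefinite, and its kernel corresponds to $H_2$.
\end{itemize}
This proves the claim.

The system \eqref{eq:system} is nonsingular at $\varepsilon=0$, so for small $\varepsilon$ it has a solution that depends continuously on $\varepsilon$. This gives (b). Property (a) follows from \eqref{eq:strict} by continuity, since $\alpha_0$ tends to $0$ and $Z$ is positive definite and entrywise positive. As $\mathcal W$ is compact, all $Q_W$ remain positive definite on $H_4$ for small $\varepsilon$. By \eqref{eq:action}, $Q_W$ acts on $H_1$ as $\lambda I+\nu\theta c\,\phi(B)$, with a scalar $\lambda$ that does not depend on $W$ and equals $\alpha+\nu$ at $\varepsilon=0$. Hence $0<\lambda/\nu<8$ for small $\varepsilon$. Since $c\phi(I)$ is the projection onto $H_1$, the matrix $W(B)=\mathcal M+(\lambda/\nu)T(B)$ satisfies (c).
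\end{proof}

\subsection{The positive subspace}
\begin{proof}[Proof of Theorem \ref{thm:rat}]
Fix $f$ and $m$, and hence $G$, as in Lemma \ref{lem:param}. Take a prime power $q\ge|G|$ so large that the lemma applies to
\[
\varepsilon=|G|(q-1)/q^2 .
\]
Choose $|G|$ of the pairs in Proposition \ref{prop:cyc} and label them $(A_g,F_g)$, $g\in G$. Put $n=|\Omega|q^4$ and $\Upsilon=I+q^{-2}J$. For $C\in\Sy^\Omega$ define matrices in $\Sy^n$ by
\[
\mathcal A(C)=q^{-2}\sum_{g\in G}gCg^T\otimes A_g,\qquad\mathcal F(C)=\sum_{g\in G}gCg^T\otimes F_g .
\]
The map $\mathcal A$ preserves nonnegativity and $\mathcal F$ preserves positive semidefiniteness. By \eqref{eq:cyc},
\begin{equation}\label{eq:swap}
\mathcal A(C)+\mathcal F(C)=\varepsilon\,\overline C\otimes\Upsilon .
\end{equation}
Let $\Phi=\mathcal F\circ\phi$. It is a multiple of a nonzero $*$-homomorphism of $\R^{k\times k}$, so $\langle\Phi(X),\Phi(X')\rangle=\kappa\langle X,X'\rangle$ for some $\kappa>0$. We set
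\[
D_0=\mathcal F(Y-R)+R\otimes\Upsilon,\qquad S=\R D_0+\Phi(L).
\]

\emph{Primal side.} Let $X\in\mathcal B$. We have $\overline{\phi(X)}=0$, and $R+\varepsilon(\overline Y-R)=Z-R$ by \eqref{eq:RQ}. With \eqref{eq:swap} this gives two expressions for the same matrix:
\begin{align}
D_0+\Phi(X)&=\mathcal F\big(Y+\phi(X)\big)+R\otimes\Big(\Upsilon-\sum_gF_g\Big)\label{eq:psd}\\
&=\mathcal A\big(Z-Y-\phi(X)\big)+(Z-R)\otimes\Big(\Upsilon-q^{-2}\sum_gA_g\Big).\label{eq:nn}
\end{align}
The matrix $\Upsilon-\sum_gF_g$ is positive semidefinite and orthogonal to each $F_g$. The matrix $\Upsilon-q^{-2}\sum_gA_g$ is nonnegative and orthogonal to each $A_g$. By Lemmas \ref{lem:primal} and \ref{lem:param}(a), the first expression is positive semidefinite and the second is nonnegative. Hence
\begin{equation}\label{eq:inside}
D_0+\Phi(\mathcal B)\subseteq\DN^n .
\end{equation}

\emph{Dual side.} By \eqref{eq:swap} and Lemma \ref{lem:param}(b),
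\begin{equation}\label{eq:dual}
2\varepsilon D_0=\mathcal A(N_W)+\mathcal F(Q_W)\qquad(W\in\mathcal W).
\end{equation}
Suppose that $I+X+B\succeq0$ with $X\in L$ and $B\in\mathcal B'$. Then $Q_{W(B)}+\lambda c\,\phi(X)\succeq\lambda c\,\phi(I+X+B)\succeq0$ by Lemma \ref{lem:param}(c), and $N_{W(B)}\ge0$ by Lemma \ref{lem:mult}. Therefore
\begin{equation}\label{eq:cert}
2\varepsilon D_0+\lambda c\,\Phi(X)\in\mathcal N^n+\Sy^n_+\subseteq(\DN^n)^* .
\end{equation}

\emph{The inner product on $S$.} Let $X\in\mathcal B$, and pair $D_0+\Phi(X)$ with \eqref{eq:dual} for $W=W(0)$. By \eqref{eq:nn} the term $\mathcal A(N_W)$ contributes zero, because $N_W$ is supported on tight positions. For the other term we use \eqref{eq:psd}. The matrix $Y+\phi(X)$ vanishes on $H_4$ and agrees with $\phi(I+X)$ on $H_1$. So Lemma \ref{lem:param}(c) gives
\[
\langle2\varepsilon D_0,D_0+\Phi(X)\rangle=\lambda c\,\langle\Phi(I),\Phi(I+X)\rangle=\lambda c\kappa k .
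\]
As $\mathcal B$ is a neighbourhood of $0$ in $L$, we conclude that
\begin{equation}\label{eq:metric}
D_0\perp\Phi(L),\qquad\|D_0\|^2=\kappa\Theta,\qquad\text{where }\Theta=\frac{\lambda ck}{2\varepsilon}.
\end{equation}

\emph{Positivity.} Let $D\in\DN^n$ and write $P_S(D)=tD_0+\Phi(X')$ with $X'\in L$. Let $I+X+B$ be any positive semidefinite matrix of trace $k$. The certificate \eqref{eq:cert} lies in $S$, so \eqref{eq:metric} yields
\[
0\le\langle D,2\varepsilon D_0+\lambda c\,\Phi(X)\rangle=\lambda c\kappa\big(kt+\langle X,X'\rangle\big)=\lambda c\kappa\,\langle I+X+B,\,tI+X'\rangle .
\]
Thus $tI+X'\succeq0$. Either $(t,X')=0$, or $t>0$ and $X'/t\in\mathcal B$. In both cases $P_S(D)\in\DN^n$, by \eqref{eq:inside}.

So $S$ is positive, and $\DN^n\cap S=\{tD_0+\Phi(X)\mid X\in L,\ tI+X\succeq0\}$. By \eqref{eq:metric}, the map $(t,X)\mapsto\kappa^{-1/2}(tD_0+\Phi(X))$ is the required isometry. Finally, $\Theta\to\infty$ as $q\to\infty$.
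\end{proof}

The two questions of \cite{BdK} now have the following answer.

\begin{cor}\label{cor:questions}
If $L\neq\{0\}$ and $q$ is large, the projection $P_S$ constructed above preserves $\DN^n$, but neither $\Sy^n_+$ nor $\mathcal N^n$.
\end{cor}
\begin{proof}
If $P_S$ preserves a self-dual cone $\mathcal K$, then $\mathcal K\cap S$ is self-dual in $S$. By \eqref{eq:psd}, $tD_0+\Phi(X)\succeq0$ implies $tI+X\succeq0$. By \eqref{eq:nn}, $tD_0+\Phi(X)\ge0$ implies $\phi(X)\le t(Z-Y)$, where $Z-Y$ is nonnegative and nonzero and the entries of $\phi(X)$ sum to zero. In both cases $\|X\|\le\gamma t$, with a constant $\gamma$ independent of $q$. For $\Theta>\gamma^2$, both $\Sy^n_+\cap S$ and $\mathcal N^n\cap S$ therefore lie in a circular cone around $D_0$ with half-angle less than $\pi/4$. As $\dim S\ge2$, neither is self-dual.
\end{proof}

\section{Extension to algebraic coefficients}\label{sec:alg}
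We first restate Theorem \ref{thm:rat} for arbitrary rational coordinates.

\begin{cor}\label{cor:coords}
Let $\widehat K=\{(\tau,y)\mid\tau M_0+M(y)\succeq0\}$ be given by a rational linear pencil with $M_0$ positive definite, and assume that $\tau>0$ on $\widehat K\setminus\{0\}$. There are arbitrarily large $\Theta$ for which $\widehat K$, with squared norm $\Theta\tau^2+\|y\|^2$, is linearly isometric to a reduced cone.
\end{cor}
\begin{proof}
By the four squares theorem, $\rho I_4$ is rationally congruent to $I_4$ for every positive rational $\rho$. After diagonalizing $M_0$ over $\Q$ and taking four copies of the pencil, we may thus assume $M_0=I$.

The slice $\tau=1$ is bounded. Appending a diagonal entry $\tau+l(y)$ to the pencil therefore does not change $\widehat K$, provided the linear form $l$ is small enough. By appending $N$ entries $\tau-\tr(M(y))/N$ with $N$ large, we make $M(y)$ traceless. For a large integer $\gamma$ the rational form $\gamma\|y\|^2-\|M(y)\|^2$ is then positive definite, so it equals $2\sum_il_i(y)^2$ with rational linear forms $l_i$. We make these small by replacing each $l_i$ with many equal forms, namely $N^2$ copies of $l_i/N$. After appending all entries $\tau\pm l_i(y)$, the matrix $M(y)$ is traceless and $\|M(y)\|^2=\gamma\|y\|^2$. Now apply Theorem \ref{thm:rat} to the range of $M$.
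\end{proof}

To obtain an algebraic cone, we replace its variables by linear functionals on polynomials, and then project onto the multiples of the evaluation at an algebraic number. All rational data will be chosen so that the error made by this projection vanishes to second order at that number.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The implication (i)$\Rightarrow$(ii) is trivial. Corollary \ref{cor:nec} gives (ii)$\Rightarrow$(iii) and the finiteness statement. For (iii)$\Rightarrow$(i), the zero cone and a ray are reduced cones of $\DN^1$. So let $K$ be as in \eqref{eq:normal} with $d\ge1$. Choose a real algebraic number $\omega$ such that all $M_i$ have entries in $\Q(\omega)$, and let $h$ be its minimal polynomial.

\emph{Rational data.} The map $g\mapsto(g(\omega),g'(\omega))$ from $\Q[t]$ to $\Q(\omega)^2$ has the multiples of $h^2$ as its kernel. By counting dimensions, it is bijective on the polynomials of degree less than $2\deg h$. Hence there are symmetric matrices $\widehat M_i(t)$ of such rational polynomials with
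\[
\widehat M_i(\omega)=M_i,\qquad\widehat M_i'(\omega)=0 .
\]

Let $h_1=h/(t-\omega)$ and consider the real polynomial
\[
\ell_0=\big(1-h_1^2/h_1(\omega)^2\big)^2+h^2(1+t^2)^{\deg h},
\]
of degree $D=4\deg h$. Its derivative is divisible by $h$, and $\ell_0/(t-\omega)^2$ is a polynomial that is positive on $\R$. Let $\mathcal P$ be the space of real polynomials of degree at most $D$. The subspace $\{\ell\in\mathcal P\mid h\text{ divides }\ell'\}$ is defined over $\Q$. So it contains a rational $\ell$ so close to $\ell_0$ that
\[
\eta=\ell-\ell(\omega)
\]
is $(t-\omega)^2$ times a positive polynomial of degree $D-2$. Consequently, on the space $\mathcal P_\omega$ of all $g\in\mathcal P$ with $g(\omega)=g'(\omega)=0$, the quantity $\sup_{t\neq\omega}|g(t)|/\eta(t)$ is finite and defines a norm.

Next we choose a rational basis $b_1,\dots,b_D$ of $\{g\in\mathcal P\mid\int_0^1g=0\}$ such that
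\begin{equation}\label{eq:basis}
b_j(\omega)\,b_j'(\omega)=0\qquad\text{for all }j .
\end{equation}
This is possible because rational polynomials with this property span the space. Indeed, given a rational $g$ with integral zero, pick a rational $g_1\in\mathcal P$ with $g_1(\omega)=g(\omega)$ and $g_1'(\omega)=0$, and add a rational multiple of $h^2$ to make its integral zero. Then $g=g_1+(g-g_1)$ is a sum of two such polynomials. By \eqref{eq:basis}, the polynomial
\[
w=\frac{1+\sum_jb_j(\omega)b_j}{1+\sum_jb_j(\omega)^2}
\]
has $w(\omega)=1$ and $w'(\omega)=0$. So the entries of $wM_i-\widehat M_i$ lie in $\mathcal P_\omega$.

\emph{A rational cone.} Let $\widehat K$ be the set of tuples $\varphi=(\varphi_0,\dots,\varphi_d)$ of linear functionals on $\mathcal P$ such that
\begin{gather}
\varphi_0(1)I+\sum_{i=1}^d\varphi_i(\widehat M_i)\succeq0,\label{eq:lift}\\
(\varphi_0\pm\varphi_i)(g^2)\ge0\qquad(i\in[d],\ \deg g\le D/2).\label{eq:hankel}
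\end{gather}
Here the functionals are applied entrywise. Condition \eqref{eq:hankel} says that $2d$ Hankel matrices are positive semidefinite. Nonnegative univariate polynomials are sums of squares, so $|\varphi_i(g)|\le\varphi_0(g)$ for all nonnegative $g\in\mathcal P$. Applying this to $g_2\pm g_1$, we obtain for $g_1,g_2\in\mathcal P$ and $0\le i\le d$ that
\begin{equation}\label{eq:dom}
|g_1|\le g_2\text{ on }\R\quad\Longrightarrow\quad|\varphi_i(g_1)|\le\varphi_0(g_2).
\end{equation}
In particular, there is a constant $\gamma>0$ with
\begin{equation}\label{eq:error}
\Big\|\sum_{i=1}^d\varphi_i(wM_i-\widehat M_i)\Big\|_{\op}\le\gamma\,\varphi_0(\eta)\qquad(\varphi\in\widehat K).
\end{equation}
Adding a rational constant to $\ell$ changes neither $\eta$ nor $\gamma$. We may therefore assume that $0<\ell(\omega)<1/\gamma$. Then $\ell$ is positive on $\R$ and has degree $D$.

We use the coordinate $\tau=\varphi_0(\ell)$, and let $y$ consist of the numbers $\varphi_0(b_j)$, $\varphi_i(1)$ and $\varphi_i(b_j)$ for $i\in[d]$ and $j\in[D]$. In these coordinates \eqref{eq:lift} and \eqref{eq:hankel} form a rational pencil. At $(\tau,y)=(1,0)$, the functional $\varphi_0$ is a positive multiple of $\int_0^1$ and the other $\varphi_i$ vanish, so the pencil is positive definite there. Every element of $\mathcal P$ is bounded in absolute value by a multiple of $\ell$, so \eqref{eq:dom} shows that $\tau>0$ on $\widehat K\setminus\{0\}$. By Corollary \ref{cor:coords}, the cone $\widehat K$ with squared norm $\Theta\tau^2+\|y\|^2$ is isometric to a reduced cone, for arbitrarily large $\Theta$.

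\emph{A second projection.} Let $S'$ be the space of tuples of the form $\varphi_i(g)=x_ig(\omega)$, $x\in\R^{d+1}$. On $S'$, condition \eqref{eq:lift} is the inequality defining $K$, and \eqref{eq:hankel} reads $|x_i|\le x_0$, which holds on $K$. So $\widehat K\cap S'$ is isomorphic to $K$. The orthogonal projection of $\varphi$ onto $S'$ is given by $x_i=\varphi_i(w)$ for $i\in[d]$, and by
\[
x_0=\varphi_0(w_\Theta),\qquad w_\Theta=\frac{\Theta\ell(\omega)\ell+\sum_jb_j(\omega)b_j}{\Theta\ell(\omega)^2+\sum_jb_j(\omega)^2}.
\]
By \eqref{eq:basis} and $\ell'(\omega)=0$, the polynomial $w_\Theta-1$ lies in $\mathcal P_\omega$. It converges to $\eta/\ell(\omega)$ as $\Theta\to\infty$. Since $1/\ell(\omega)>\gamma$, we have $w_\Theta-1\ge\gamma\eta$ on $\R$ for large $\Theta$. For such $\Theta$ and all $\varphi\in\widehat K$,
\[
x_0I+\sum_{i=1}^dx_iM_i=\Big(\varphi_0(1)I+\sum_{i=1}^d\varphi_i(\widehat M_i)\Big)+\varphi_0(w_\Theta-1)I+\sum_{i=1}^d\varphi_i(wM_i-\widehat M_i)\succeq0,
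\]
by \eqref{eq:lift} and \eqref{eq:error}. Thus the projection maps $\widehat K$ into $\widehat K\cap S'$. Since reductions can be composed, $K$ is isomorphic to a reduced cone.
\end{proof}

\begin{cor}
Every conic program over a pointed algebraic spectrahedral cone is, up to a linear change of variables, the restriction to an admissible subspace of a doubly nonnegative program with the same number of equality constraints.
\end{cor}
\begin{proof}
Identify the cone with $\DN^n\cap S$ for a positive subspace $S$, and represent the objective and the constraints by matrices in $S$. Then $C\in S$ and $\mathcal L^\perp\subseteq S$, so $S$ is admissible.
\end{proof}

\section{Concluding remarks}
We have shown that the cones produced by symmetry reduction of doubly nonnegative programs are, up to isomorphism, the pointed spectrahedral cones with real algebraic coefficients. The necessity of this condition (Section \ref{sec:nec}) comes from a rigidity argument, whose finiteness conclusion holds for the retracts of any closed convex semialgebraic cone. Its sufficiency (Sections \ref{sec:rat} and \ref{sec:alg}) depends on the interaction of the two constraints in $\DN^n$: the identity \eqref{eq:swap} trades semidefinite multipliers for entrywise ones. Projections that treat the two constraints separately, as those onto Jordan configurations do, cannot produce the subspaces of Section \ref{sec:rat} (Corollary \ref{cor:questions}).

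Our result classifies the reduced cones, but not the ways in which they sit inside $\Sy^n$. The order $n$ in the construction is extremely large, and we have made no attempt to reduce it. In particular, the construction does not settle the complexity of finding a minimal admissible subspace. It would be interesting to know whether $n$ can be taken polynomial in the size of a rational pencil, and whether positivity of a given subspace can be decided in polynomial time.

\end{document}
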